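\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bfseries #1.}}

\title{PSD Tests for Estimating the Value of the Best Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can the value of the best decision rule be estimated from fewer samples than it takes to learn the rule? For functionals that add up one-dimensional terms, $n$ samples are known to do the work of about $n\log n$. The optimal value involves a maximum over many actions and is not of this form. We answer the question for offline decision problems with $S$ contexts, $A$ actions and coverage coefficient $\Gamma\ge3A$, where learning an $\eps$-optimal policy takes order $S\Gamma\log A/\eps^2$ samples. We prove that estimating the optimal value takes order $S\Gamma\sqrt A/(\eps^2\log S)$ samples when $A\le(\log S)^{2-\delta}$, and is as hard as learning when $A\ge(\log S)^{2+\delta}$. The estimator rests on the idea behind positive semi-definite (PSD) models: a square is non-negative even when its coefficients are not. This yields tests with negative weights that are sharper than any ordinary test and can still be composed like probabilities.
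\end{abstract}

\section{Introduction}

Before collecting enough data to learn a policy, one would like to know how well the best policy would do. With contexts $x\sim\mu$ and mean rewards $r(x,a)$, the quantity of interest is
\begin{equation}\label{eq:value}
V^\star=\sum_{x=1}^S\mu(x)\max_{1\le a\le A}r(x,a),
\end{equation}
which is one minus the Bayes risk for the loss $1-r$. Kong and Valiant \cite{kv} showed that the optimal risk of a linear predictor can be estimated long before the predictor can be learned. The same was shown for $V^\star$ in linear bandits with Gaussian contexts \cite{kbv}. Lee et al.\ \cite{lee} took up the question of other context distributions, and gave worst-case hardness results for linear models, together with positive results under distributional assumptions. To our knowledge the question has remained open in the basic case of finitely many contexts and arbitrary rewards.

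For two actions there is good reason to expect a gain. The maximum of two numbers reduces to an absolute value, and \eqref{eq:value} becomes a variant of the $L_1$ functionals studied in \cite{lns,cailow,vv,jhw}. These exhibit \emph{effective sample size enlargement} \cite{jvhw}: polynomial approximation saves a logarithmic factor in the sample size over the plug-in estimator. The same holds for the entropy \cite{jvhw,wuyang,hjww} and for broad classes of additive properties \cite{hao}. However, these results approximate a function of one or two variables, and the multivariate extension in \cite{tkv} has constants that depend on the dimension. When $A$ grows, we know of no bound for \eqref{eq:value} better than that of the plug-in estimator, and of no lower bound that says whether the enlargement survives.

Two kinds of tools are available, and each lacks what the other has. Ordinary hypothesis tests can be combined into an algorithm that searches for a maximum, but they cannot see below the noise level. Polynomial estimators do see below it on average, thanks to their negative coefficients, but their means are in general not probabilities, so an algorithm cannot branch on them. Rudi and Ciliberto \cite{rc} met the same tension between mixtures and linear models in density estimation. They resolved it with the PSD models of \cite{mbr}, which have signed coefficients, are non-negative because they are sums of squares, and are closed under products and marginalization. We carry this idea from densities to tests.

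\begin{table}[t]
\centering
\begin{tabular}{lcc}
 & $A\le(\log S)^{2-\delta}$ & $A\ge(\log S)^{2+\delta}$\\
\midrule
Learning a policy, optimal (Prop.~\ref{prop:learn}) & $\log A$ & $\log A$\\
Estimating $V^\star$, plug-in bound & $\log A$ & $\log A$\\
Estimating $V^\star$, PSD tests (Thm.~\ref{thm:upper}) & $\sqrt A/\log S$ & $\log A$\\
Estimating $V^\star$, lower bound (Thm.~\ref{thm:lower}) & $\sqrt A/\log S$ & $\log A$
\end{tabular}
\caption{Number of samples for accuracy $\eps$, in units of $S\Gamma/\eps^2$, up to factors that depend only on $\delta$.}
\label{tab:summary}
\end{table}

\paragraph{Contributions} We provide:
\begin{enumerate}[label={\em\roman*)},itemsep=0pt]
\item Tests with negative weights and rules for composing them, which turn sample size enlargement into a matter of designing an algorithm (Sec.~\ref{sec:tests}).
\item An estimator of $V^\star$ with squared error $O\big(\frac{S\Gamma}{n}\log(1+\frac{\sqrt A}{\log S})\big)$ for all $S,A,\Gamma,n$ (Sec.~\ref{sec:upper}).
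\item Matching lower bounds on both sides of $A=(\log S)^2$ (Sec.~\ref{sec:lower}).
\item A necessary and sufficient condition for estimation to be easier than learning (Sec.~\ref{sec:applications}).
\end{enumerate}

\paragraph{Summary of the results} The rates are collected in Table~\ref{tab:summary}. As $S\to\infty$, estimating $V^\star$ is asymptotically cheaper than learning a policy if and only if $A\le(\log S)^{2+o(1)}$. In the window between the two columns we do not obtain the rate up to constants: our bounds on the sample size differ there by a factor $O((\log S)^{\delta})$.

Several ingredients come from elsewhere. Undoing Gaussian noise on a band-limited kernel is classical in deconvolution \cite{sc}, and paying for negative weights in variance is the basis of quasi-probability simulation \cite{pwb}. Our polynomial for the maximum is modeled on the quantum search algorithm of H\o yer, Mosca and de Wolf \cite{hmw}, read through the polynomial method \cite{beals}; see \cite{ddw} for a related use in approximation theory. The factor $\sqrt A$ is the approximate degree of the OR function \cite{ns}. The lower bound uses two fuzzy hypotheses \cite{lns,tsybakov} and is related to the one-sided dual constructions of \cite{bt,sherstov}. All data and estimators in this paper are classical.

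\paragraph{Notation} Throughout, $S,A\ge2$, logarithms are natural, and
\[
N=\log S,\qquad \Lambda=\log\big(1+\sqrt A/N\big).
\]
We write $u_+=\max(u,0)$, and $f\lesssim g$ if $f\le Cg$; $f\asymp g$ means that both $f\lesssim g$ and $g\lesssim f$. Constants are universal, except in statements that involve $\delta$ and in their proofs, where they may depend on $\delta$.

\section{PSD Tests}\label{sec:tests}

A randomized algorithm assigns to each outcome a weight that depends on the data. We allow these weights to be negative, and ask for non-negativity only of their means.

\begin{definition}[Signed procedure]
A \emph{signed procedure} of \emph{cost} at most $c$ on a finite set $O$ is a function $W:O\to\R$, computed from the data and auxiliary randomness, such that
\[
\sum_{o}W(o)=1,\qquad \sum_o|W(o)|\le e^{c},\qquad \E W(o)\ge0\quad\text{for all }o\in O,
\]
the last condition holding for every value of the unknown parameters. The probability $o\mapsto\E W(o)$ is its \emph{virtual law}. When $O=\{0,1\}$ we call $T=W(1)$ a \emph{test}, and the conditions read $|2T-1|\le e^c$ and $\E T\in[0,1]$.
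\end{definition}

In this section an \emph{arm} with intensity $\lambda$ and mean $r\in[0,1]$ is a pair of independent Poisson counts with means $\lambda r$ and $\lambda(1-r)$. Both parameters are unknown. By thinning, an arm can be split into independent arms with the same mean and prescribed fractions of the intensity.

\begin{proposition}[PSD test]\label{prop:test}
For every $t\in[0,1]$ and every \emph{gain} $g>0$ there is a test of cost at most $2g$ whose virtual outcome, on an arm with $r\ne t$, differs from $\mathbf 1\{r>t\}$ with probability at most $C\,(g\lambda(r-t)^2)^{-6}$.
\end{proposition}

Thus the test has the resolution of a sample $g$ times larger. The results of this section are proved in Appendix~\ref{app:tests}.

\begin{remark}[Where the PSD model is]
An arm can be converted into a Gaussian observation with fixed variance. The mean of an ordinary test is then a non-negative mixture of Gaussians, and cannot vary on a scale finer than their width. We build the mean instead from a narrow kernel $f^2$ with $f$ band-limited. Such an $f$ lies in the reproducing kernel Hilbert space of every Gaussian kernel, so $f^2$ is a rank-one PSD model, of the kind used for approximation in \cite{rc}. The square keeps the mean in $[0,1]$, while the weights that represent it as a mixture of the wide Gaussians take both signs.
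\end{remark}

\subsection{Operations with PSD tests}

\paragraph{Evaluation} For $f:O\to\R$, the statistic $\sum_oW(o)f(o)$ is unbiased for the virtual mean of $f$. Since the weights add up to one, every $v\in\R$ satisfies
\begin{equation}\label{eq:eval}
\Big|\sum_oW(o)f(o)-v\Big|\le e^c\max_o|f(o)-v|.
\end{equation}
We will average such statistics over $S$ independent contexts, so a cost equal to a small multiple of $\log S$ is affordable.

\paragraph{Product and sum rules} A signed procedure may choose its next step according to an earlier outcome.

\begin{proposition}[Adaptive composition]\label{prop:compose}
Let $W$ have cost at most $c$. Let $(W'_o)_{o\in O}$ be a family of signed procedures of cost at most $c'$, independent of $W$. Then $(o,o')\mapsto W(o)W'_o(o')$ is a signed procedure of cost at most $c+c'$, with virtual law $\E W(o)\,\E W'_o(o')$. Merging outcomes marginalizes the virtual law and does not increase the cost.
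\end{proposition}

\paragraph{Polynomial rule} Running a test on each of $A$ arms in this way multiplies the cost by $A$. The next rule charges only for the degree of the function applied to the outcomes. Give the variable $b_j$ a positive integer weight $w_j$. The weighted degree of a monomial $\prod_jb_j^{e_j}$ is $\sum_je_jw_j$.

\begin{proposition}[Polynomials of tests]\label{prop:poly}
Let $T_1,\dots,T_J$ be independent tests, with $T_j$ of cost at most $cw_j$. Let $P$ be a polynomial of weighted degree at most $D$ that maps $\{0,1\}^J$ into $[0,1]$. Then there is a test of cost at most $D(c+\sqrt{2c})$ with mean $\E P(b)$, where the $b_j$ are independent Bernoulli variables with means $\E T_j$.
\end{proposition}

\subsection{Locating a maximum}

We apply Prop.~\ref{prop:poly} to a polynomial of degree $O(\sqrt B)$ that detects one good arm among $B$ despite errors in the individual tests. This polynomial is again built from sums of squares.

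\begin{proposition}[Test for the maximum]\label{prop:or}
Consider $B$ independent arms with intensities at least $m$ and largest mean $v$. For every $t\in[0,1]$, $g>0$ and integer $L\ge1$, there is a test of cost at most $72L\sqrt B(g+\sqrt g)$ whose virtual outcome, if $v\ne t$, differs from $\mathbf 1\{v>t\}$ with probability at most
\[
e^{-L/4}+CL\,\big(gm(v-t)^2\big)^{-6}.
\]
\end{proposition}

Since virtual laws are probabilities, a bisection driven by these tests can be analyzed like any randomized algorithm.

\begin{proposition}[Virtual search]\label{prop:search}
In the same setting, for every $g>0$ and $\eps\in(0,1)$ there is a signed procedure of cost at most $1000\sqrt B(g+\sqrt g)$, with outcomes in $[0,1]$, such that
\[
\sum_o\E W(o)\,|o-v|\ \lesssim\ \eps+\frac1{gm\eps}.
\]
The procedure does not depend on $m$.
\end{proposition}

\section{Minimax rates for the optimal value}

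We observe $n$ i.i.d.\ triples $(x_i,a_i,R_i)$. The pair $(x_i,a_i)$ has an unknown law $\nu$, and $R_i\in[0,1]$ has conditional mean $r(x_i,a_i)$. The target law $\mu$ in \eqref{eq:value} is given. Our only assumption is the usual concentrability condition of offline reinforcement learning \cite{chenjiang}.

\begin{assumption}\label{asm:cover}
For all $x$ and $a$, $\nu(x,a)\ge\mu(x)/\Gamma$.
\end{assumption}

Necessarily $\Gamma\ge A$. The assumption holds, for instance, when contexts are drawn from $\mu$ and every action is logged with probability at least $1/\Gamma$. Let
\[
\risk=\inf_{\hat V}\ \sup\ \big(\E(\hat V-V^\star)^2\big)^{1/2},
\]
where the supremum runs over all $\mu$, $\nu$ and reward laws that satisfy Assumption~\ref{asm:cover}.

\subsection{Estimating the optimal value with PSD tests}\label{sec:upper}

The estimator treats each context separately. Half of the data is used to keep the $B=\min(A,\lceil N^2\rceil)$ empirically best actions and to form an ordinary confidence interval for the maximum. On the other half we run the virtual search, with a gain of order $N/\sqrt B$. We clip its outcomes to the interval, take their signed average, and sum over contexts with weights $\mu(x)$.

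\begin{theorem}[Upper bound]\label{thm:upper}
For all $S,A\ge2$, $\Gamma\ge A$ and $n\ge1$,
\[
\risk^2\ \lesssim\ \min\Big\{1,\ \frac{S\Gamma}{n}\log\Big(1+\frac{\sqrt A}{\log S}\Big)\Big\}.
\]
The same bound holds if $\mu$ is unknown and $n$ further independent draws from $\mu$ are available.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. When the logged contexts are themselves drawn from $\mu$, the further draws can be obtained by splitting the sample. For $\Gamma=O(A)$ and constant accuracy, $O(SA^{3/2}/\log S)$ samples suffice. This is less than one sample per context-action pair as long as $A=o((\log S)^2)$.

\subsection{Optimality}\label{sec:lower}

The factor $\sqrt A$ enters Thm.~\ref{thm:upper} through the degree of one particular polynomial. The next result shows that no estimator avoids it.

\begin{theorem}[Minimax rates]\label{thm:lower}
Let $\delta\in(0,1]$, $\Gamma\ge3A$ and $n\ge1$. Then
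\[
\risk^2\asymp
\begin{cases}
\min\Big\{1,\ \dfrac{S\Gamma\sqrt A}{n\log S}\Big\} & \text{if } A\le(\log S)^{2-\delta},\\[1em]
\min\Big\{1,\ \dfrac{S\Gamma\log A}{n}\Big\} & \text{if } A\ge(\log S)^{2+\delta}.
\end{cases}
\]
For the remaining values of $A$, $\risk^2\gtrsim\min\{1,(\log S)^{-\delta}S\Gamma\Lambda/n\}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The main obstacle is that the usual moment-matching priors have tails on both sides, and with many actions the maximum is governed by the upper tail. We remove this tail with a cascade of perturbations at dyadic scales, in which each one covers the negative part of the finer ones.

\section{Applications}\label{sec:applications}

\subsection{Estimation versus learning}

Let $\mathcal L$ be the minimax value, over the same class, of the expected regret $\E[V^\star-\sum_x\mu(x)r(x,\hat\pi(x))]$ of a learned policy $\hat\pi$. Its order is standard, and we include the short proof in Appendix~\ref{app:planted}.

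\begin{proposition}\label{prop:learn}
$\mathcal L^2\asymp\min\{1,S\Gamma\log A/n\}$.
\end{proposition}

\begin{corollary}[The threshold]
Consider a sequence of problems with $S\to\infty$, $\Gamma\ge3A$ and $n\ge S\Gamma\log A$. Then
\[
\risk/\mathcal L\to0\qquad\text{if and only if}\qquad\limsup\frac{\log A}{\log\log S}\le2 .
\]
\end{corollary}

\begin{proof}
By Thm.~\ref{thm:upper}, $\risk^2/\mathcal L^2\lesssim\Lambda/\log A$. If $A\le N$, this is $O(N^{-1/2})$. If $N<A\le N^{2+o(1)}$, then $\Lambda=o(\log N)=o(\log A)$. Conversely, if $A\ge N^{2+\delta}$ along a subsequence, then $\risk\asymp\mathcal L$ along it by Thm.~\ref{thm:lower}.
\end{proof}

\subsection{Randomized experiments}

The hard instances behind Thm.~\ref{thm:lower} use an uneven logging law. Except at small sample sizes, the same rates hold for a perfectly balanced experiment (Appendix~\ref{app:uniform}).

\begin{proposition}\label{prop:uniform}
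Let $\mu$ and $\nu$ be uniform and known, and let $\delta\in(0,1]$. If $A\ge(\log S)^{2+\delta}$, the minimax squared error for $V^\star$ is of order $\min\{1,SA\log A/n\}$. If $A\le(\log S)^{2-\delta}$ and $n\ge S\sqrt A\log S$, it is of order $SA^{3/2}/(n\log S)$.
\end{proposition}

\section{Discussion}

Sample size enlargement extends to the optimal value of a decision problem, but only for a limited number of actions. Averaging over $S$ contexts pays for negative weights of total cost about $\log S$, and a maximum over $A$ actions spends this budget at rate $\sqrt A$. The budget runs out at $A=(\log S)^2$. Non-negativity of the virtual law is what allows the estimator to be written and analyzed as an algorithm.

\paragraph{Future Directions} Three questions remain. $i)$ The rate for $A=(\log S)^{2+o(1)}$ is not determined up to constants. $ii)$ Our lower bounds concern logged data, and a learner that chooses its actions may do better. $iii)$ In a Markov decision process the maxima are nested, and it is unclear how the cost grows with the horizon.

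\newpage
\appendix
\noindent{\Huge\bfseries Appendix}

\bigskip
\begin{itemize}[itemsep=0pt]
\item Appendix~\ref{app:tests} constructs PSD tests and derives their operations.
\item Appendix~\ref{app:upper} defines the estimator and proves Thm.~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves Thm.~\ref{thm:lower} and Props.~\ref{prop:learn} and~\ref{prop:uniform}.
\end{itemize}

\section{PSD tests and their operations}\label{app:tests}

We use two classical facts. Bernstein's inequality \cite{nikolskii} states that if $q\in L^1(\R)$ has Fourier transform $\hat q(\xi)=\int q(u)e^{-i\xi u}du$ supported in $[-1,1]$, then $\|q^{(k)}\|_{L^1}\le\|q\|_{L^1}$ for all $k$. Chebyshev's extremal property states that a real polynomial $G$ of degree at most $D$ with $|G|\le1$ on $[-1,1]$ satisfies $|G(z)|\le\cosh(D\operatorname{arccosh}z)$ for $z\ge1$.

\subsection{Proof of Prop.~\ref{prop:test}}

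\paragraph{Step 1. From counts to a Gaussian observation}
Let $Y_1,Y_0$ be the counts, with means $\lambda_1=\lambda r$ and $\lambda_0=\lambda(1-r)$. For $j\in\{0,1\}$, draw $\beta_j\in\R^2$ with uniform direction and $|\beta_j|^2\sim\mathrm{Gamma}(Y_j+1,1)$. The non-central $\chi^2$ law with two degrees of freedom and non-centrality $2\lambda_j$ is the mixture of the laws $\chi^2_{2+2Y}$ over $Y\sim\mathrm{Poisson}(\lambda_j)$. Hence, by rotation invariance, $\beta=(\beta_1,\beta_0)$ has the law of $\alpha+Z$. Here $Z\sim\mathcal N(0,I_4/2)$, each $\alpha_j$ is uniform on the circle of radius $\sqrt{\lambda_j}$, and the three are independent.

\paragraph{Step 2. The virtual test}
Let $q$ be the probability density on $\R$ proportional to the square of $(\sin(u/14)/u)^7$. It has a finite twelfth moment, and $\hat q$ is supported in $[-1,1]$. Let $\xi\in\R^4$ have independent coordinates with density $q$, and put
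\[
\phi(z)=\sqrt{1-t}\,|z_1|-\sqrt t\,|z_0|,\qquad F(z)=\PP\big(\phi(z+\xi/\sqrt g)>0\big)\in[0,1].
\]
The function $\phi$ is $1$-Lipschitz. For $r\ne t$,
\[
\phi(\alpha)=\frac{\sqrt\lambda\,(r-t)}{\sqrt{r(1-t)}+\sqrt{t(1-r)}},
\]
and the denominator is at most $1$ by Cauchy--Schwarz. Markov's inequality therefore gives
\begin{equation}\label{eq:Ferr}
|F(\alpha)-\mathbf 1\{r>t\}|\le\PP\big(|\xi|\ge\sqrt{g\lambda}\,|r-t|\big)\le C(g\lambda(r-t)^2)^{-6}.
\end{equation}

\paragraph{Step 3. The signed weights}
The function $F$ is the convolution of an indicator with the density of $\xi/\sqrt g$. By Bernstein's inequality, all its partial derivatives of order $k$ are bounded by $g^{k/2}$. In particular $|\Delta^kF|\le(4g)^k$, where $\Delta$ is the Laplacian. Define
\[
T=\sum_{k\ge0}\frac{(-1/4)^k}{k!}\,\Delta^kF(\beta).
\]
Then $|T-F(\beta)|\le e^g-1$, so $|2T-1|\le2e^g-1\le e^{2g}$. The Taylor series of $\Delta^kF(\alpha+Z)$ in $Z$ is dominated by $(4g)^k\exp(\sqrt g\,\|Z\|_1)$. Integrating it term by term gives $\E_Z\Delta^kF(\alpha+Z)=\sum_{l\ge0}4^{-l}\Delta^{k+l}F(\alpha)/l!$. The resulting double series converges absolutely, and its terms with $k+l=j$ cancel for each $j\ge1$. Thus $\E T=\E F(\alpha)\in[0,1]$, and \eqref{eq:Ferr} concludes the proof. \qed

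\subsection{Proofs of Props.~\ref{prop:compose} and~\ref{prop:poly}}

For Prop.~\ref{prop:compose}, summing first over $o'$ shows that the weights add up to $1$ and that their absolute values add up to at most $e^{c+c'}$. The mean factorizes by independence. The claim on merging follows from linearity and the triangle inequality.

For Prop.~\ref{prop:poly}, replace each power $b_j^e$, $e\ge1$, by $b_j$. This makes $P$ multilinear, preserves its values on $\{0,1\}^J$, and does not increase its weighted degree. Now $P$ maps $[0,1]^J$ into $[0,1]$. Take $T=P(T_1,\dots,T_J)$, whose mean is $\E P(b)$ by independence. Put $x_j=(2T_j-1)e^{-cw_j}\in[-1,1]$ and
\[
G(z)=2P\Big(\frac{1+z^{w_1}x_1}2,\dots,\frac{1+z^{w_J}x_J}2\Big)-1 .
\]
This polynomial has degree at most $D$ and is bounded by $1$ on $[-1,1]$. Hence $|2T-1|=|G(e^c)|\le\exp(D\operatorname{arccosh}e^c)$. Finally, $\operatorname{arccosh}e^c=c+\log(1+\sqrt{1-e^{-2c}})\le c+\sqrt{2c}$. \qed

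\subsection{Proof of Prop.~\ref{prop:or}}

\paragraph{Step 1. The polynomial}
Let $K\ge1$ be the least integer with $9^{K-1}\ge B$, so that $3^K\le9\sqrt B$. For bits $b_{a,k}$ with $a\le B$ and $k\le K$, set $h_1=1$ and
\[
y_k=\frac1B\sum_{a=1}^B\prod_{j\le k}b_{a,j},\qquad p_k=h_k^2\,y_k,\qquad h_{k+1}=h_k(3-4p_k),\qquad P=1-\prod_{k=1}^K(1-p_k)^L .
\]
On bits, $p_k=\frac1B\sum_a(h_k\prod_{j\le k}b_{a,j})^2\ge0$. We also have $p_k\le1$ by induction. Indeed $p_1=y_1\le1$, and if $p_k=\sin^2\theta$, then $y_{k+1}\le y_k$ gives $p_{k+1}\le p_k(3-4p_k)^2=\sin^23\theta$. Hence $P\in[0,1]$ on bits. Since $|h_k|\le3^{k-1}$,
\begin{equation}\label{eq:Pup}
P\le L\sum_kp_k\le L\sum_k\frac{9^{k-1}}B\sum_ab_{a,k}.
\end{equation}
Suppose that all $K$ bits of some arm equal $1$, so that $y_K\ge1/B$. If $\sum_kp_k\le1/4$, then $h_K=3^{K-1}\prod_{k<K}(1-\frac43p_k)\ge\frac23\,3^{K-1}$. This gives $p_K\ge4/9$, a contradiction. Therefore
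\begin{equation}\label{eq:Plow}
P\ge1-e^{-L/4}\quad\text{whenever all the bits of some arm equal }1 .
\end{equation}

\paragraph{Step 2. Its weighted degree}
Give $b_{a,k}$ the weight $2^k$, so that $y_k$ has weighted degree at most $2^{k+1}$. The weighted degree $d_k$ of $h_k$ satisfies $d_1=0$ and $d_{k+1}\le3d_k+2^{k+1}$. By induction $d_k+2^{k+1}\le4\cdot3^{k-1}$, so $p_k$ has weighted degree at most $8\cdot3^{k-1}$. That of $P$ is at most $4L\,3^K\le36L\sqrt B$.

\paragraph{Step 3. The test}
Split each arm into independent parts with fractions $\frac13(\frac34)^k$, $k\ge1$. Apply Prop.~\ref{prop:test} to part $k$ with gain $2^kg$, and combine these tests through $P$ by Prop.~\ref{prop:poly}, with $c=2g$. The cost is at most $72L\sqrt B(g+\sqrt g)$.

Let $z=gm(v-t)^2$. Since $(3/2)^6>11$, the virtual bit $b_{a,k}$ of an arm whose mean is at distance at least $|v-t|$ from $t$ is wrong with probability at most $C\,11^{-k}z^{-6}$. If $v<t$, this applies to all arms, and \eqref{eq:Pup} gives $\E P\lesssim Lz^{-6}$. If $v>t$, it applies to the best arm, and a union bound with \eqref{eq:Plow} gives $1-\E P\le e^{-L/4}+Cz^{-6}$. \qed

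\subsection{Proof of Prop.~\ref{prop:search}}

Changing $\eps$ by a factor of at most $4/3$, assume that $\eps=(3/4)^I$ for an integer $I\ge1$. Start from the interval $[0,1]$ and perform steps $i=I,I-1,\dots,1$. At step $i$ the current interval has length $D_i=\eps(4/3)^i$. Apply Prop.~\ref{prop:or} at its midpoint, with $L=8i$ and gain $g/i^6$, to a fresh fraction $1/(2i^2)$ of the data. Keep the upper three quarters of the interval if the outcome is $1$, and the lower three quarters otherwise. Output the midpoint of the last interval. By Prop.~\ref{prop:compose} this is a signed procedure of cost at most
\[
\sum_{i\ge1}576\,i\sqrt B\,(g\,i^{-6}+\sqrt g\,i^{-3})\le1000\sqrt B(g+\sqrt g).
\]

We now argue under the virtual law. If $v$ is never discarded, the error is at most $\eps$. If it is discarded at step $i$, the error is at most $D_i$. This requires a wrong outcome at a threshold at distance at least $D_i/4$ from $v$. With $z_i=gmD_i^2/i^8$, its probability is at most $e^{-2i}+\min(1,Ciz_i^{-6})\lesssim e^{-2i}+i/z_i$. The mean error is thus at most a constant times
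\[
\eps+\sum_{i\ge1}\Big(\eps\,(4/3)^ie^{-2i}+\frac{i^9(3/4)^i}{gm\eps}\Big)\lesssim\eps+\frac1{gm\eps}.
\]
\qed

\section{Proof of Thm.~\ref{thm:upper}}\label{app:upper}

Let $\eps^2=S\Gamma\Lambda/n$. We may assume $\eps<1$. We will use
\begin{equation}\label{eq:Lambda}
\Lambda\gtrsim\min(1,\sqrt A/N)\gtrsim1/N,\qquad \log A\lesssim N\Lambda .
\end{equation}
The last bound follows from the first if $A\le N^4$, and from $\Lambda\ge\frac14\log A$ otherwise.

\paragraph{Step 1. Reduction to independent arms}
Replace each $R_i$ by a Bernoulli variable with mean $R_i$. Draw $n'\sim\mathrm{Poisson}(n/2)$ and keep the first $n'$ observations. If $n'>n$, output $0$. This event has probability at most $(e/4)^{n/2}\lesssim1/n\lesssim\eps^2$, so it suffices to analyze a sample of Poisson size. The pairs $(x,a)$ are then independent arms with means $r(x,a)$ and intensities at least $m_x=n\mu(x)/(2\Gamma)$. In Steps 2 and 3 we fix $x$ with $\mu(x)>0$, and write $m=m_x$ and $v_x=\max_ar(x,a)$.

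\paragraph{Step 2. The pilot}
Use half of each arm to compute the number of observations $n_a$ and their mean $\hat r_a$, with $\hat r_a=0$ if $n_a=0$. Let $e_a=|\hat r_a-r(x,a)|$. By Hoeffding's inequality, for $u\in[0,1]$,
\begin{equation}\label{eq:tail}
\PP(e_a>u)\le2\,\E e^{-2n_au^2}\le2\exp\big(-\tfrac m2(1-e^{-2u^2})\big)\le2e^{-mu^2/4}.
\end{equation}
Keep the $B=\min(A,\lceil N^2\rceil)$ arms with the largest $\hat r_a$, and let $v'$ be their largest true mean. If the best arm $a^\star$ is not kept, every kept arm $a$ satisfies $v_x-r(x,a)\le e_{a^\star}+e_a$. Hence $v_x-v'\le e_{a^\star}+e_{(B)}$, where $e_{(B)}$ is the $B$-th largest error. By Markov's inequality, $\PP(e_{(B)}>u)\le2(A/B)e^{-mu^2/4}$. Therefore
\begin{equation}\label{eq:keep}
\E(v_x-v')\lesssim\mathbf 1\{A>B\}\sqrt{\log(2A/B)/m}\lesssim\sqrt{\Lambda/m}.
\end{equation}

Next let $\sigma^2=1/(1+\min_an_a)$ and $w=2\sigma\sqrt{\log(AS)}$. Let $J$ be the set of points of $[0,1]$ within distance $w$ of $\max_a\hat r_a$, and let $\tau=\operatorname{dist}(v_x,J)\le(\max_ae_a-w)_+$. If $\min_an_a=0$, then $\tau=0$. Otherwise, conditionally on the $n_a$, we have $\PP(\max_ae_a>u)\le2Ae^{-u^2/\sigma^2}$, and so the conditional mean of $\tau^2$ is at most $2A\sigma^2e^{-w^2/\sigma^2}\le\sigma^2/S^2$. Moreover,
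\[
\PP(\min_an_a<m/4)\le\min(1,Ae^{-m/16})\lesssim(\log A)/m .
\]
Splitting on this event, and using $\sigma\le1$, $|J|\le1$ and \eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:window}
\E\tau^2\lesssim\frac{\log A}{S^2m}\lesssim\frac\Lambda m,\qquad \E|J|^2\lesssim\frac{\log(AS)}m\lesssim\frac{N^2\Lambda}m .
\end{equation}

\paragraph{Step 3. The estimate in one context}
Apply Prop.~\ref{prop:search} to the other half of the kept arms, with precision $\eps$ and gain $g=\gamma N/\sqrt B$. Since $\sqrt B\le2N$, the cost is at most $1000(\gamma+\sqrt{2\gamma})N$. We fix the universal constant $\gamma$ so that this is at most $N/8$. By \eqref{eq:Lambda}, $1/g\lesssim\Lambda$. With $\Pi_J$ the projection onto $J$, define
\[
\hat v_x=\sum_oW(o)\,\Pi_J(o).
\]
We have $|\Pi_J(o)-v_x|\le|o-v'|+(v_x-v')+\tau$. Given the pilot, $\E W$ is a probability, so we may integrate this inequality against it. By Prop.~\ref{prop:search}, \eqref{eq:keep} and \eqref{eq:window},
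\[
|\E\hat v_x-v_x|\lesssim\eps+\frac{\Lambda}{m_x\eps}+\sqrt{\frac\Lambda{m_x}}\lesssim\eps+\frac\Lambda{m_x\eps}.
\]
By \eqref{eq:eval}, $|\hat v_x|\le S^{1/8}$ and $|\hat v_x-v_x|\le S^{1/8}(|J|+\tau)$. Hence $\operatorname{Var}\hat v_x\lesssim S^{1/4}N^2\Lambda/m_x$.

\paragraph{Step 4. Summing over contexts}
Let $\hat V=\sum_x\mu(x)\hat v_x$. The terms are independent and $\mu(x)/m_x=2\Gamma/n$, so
\[
|\E\hat V-V^\star|\lesssim\eps+\frac{S\Gamma\Lambda}{n\eps}=2\eps,\qquad
\operatorname{Var}\hat V\lesssim\frac{S^{1/4}N^2\,\Gamma\Lambda}n\lesssim\eps^2 .
\]
The statistics $\hat v_x$ do not use $\mu$. If $\mu$ is unknown, we average them over the $n$ further draws. This adds at most $S^{1/4}/n\lesssim\eps^2$ to the squared error. \qed

\section{Lower bounds}\label{app:lower}

We use Bernoulli rewards, and describe an instance by the intensities and means of independent arms $(x,a)$. The law $\nu$ is the normalized intensity. Given their number, the observations are i.i.d.\ from the instance. The total intensity will always be at least $10n$, so fewer than $n$ observations occur with probability at most $0.02$. Up to an event of this probability, any procedure for $n$ samples can therefore be run on the arms.

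\subsection{A planted action, and the proof of Prop.~\ref{prop:learn}}\label{app:planted}

Let $\mu$ be uniform on $S'\le S-1$ contexts, whose arms have intensity $m=10n/(S'\Gamma)$. Put the rest of a total intensity $10n$ on the last context, with reward $0$. In each of the $S'$ contexts, an independent uniform action has mean $\frac12+\eps$ and the others have mean $\frac12$, where $\eps^2=\min\{\frac14,\frac{\log A}{8m}\}$. Within a context, let $\PP_0$ be the law with no planted action and $L_a$ the likelihood ratio for planting $a$. Then $\E_0L_a^2=e^{4m\eps^2}\le\sqrt A$.

For $S'=1$, the $\chi^2$ divergence of the planted mixture from $\PP_0$ is at most $(\sqrt A-1)/A\le1/4$, and the two values of $V^\star$ differ by $\eps$. Le Cam's two-point argument gives
\begin{equation}\label{eq:smallS}
\risk^2\gtrsim\min\{1,\Gamma\log A/n\}.
\end{equation}
For $S'=S-1$, a policy finds the planted action in a given context $x$ with probability
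\[
\frac1A\sum_a\E_0\big[L_a\mathbf 1\{\hat\pi(x)=a\}\big]\le A^{-3/4}\sum_a\PP_0(\hat\pi(x)=a)^{1/2}\le A^{-1/4}<0.85 .
\]
So $\mathcal L\ge0.13\,\eps$. Conversely, by \eqref{eq:tail} the greedy policy has expected regret at most a constant times $\sum_x\mu(x)\sqrt{\log A/m_x}\lesssim\sqrt{S\Gamma\log A/n}$. This proves Prop.~\ref{prop:learn}. The same computation gives the plug-in bound in Table~\ref{tab:summary}. \qed

\subsection{From analytic curves of priors to lower bounds}

Fix a real, even Schwartz function $\vartheta$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\vartheta_\omega(s)=\omega\vartheta(\omega s)$.

\begin{lemma}\label{lem:strip}
Let $\Phi$ take values in $\ell^1$, be continuous with $\|\Phi\|_1\le M$ on the strip $|\im s|\le h$, and be analytic in its interior. Then $\|\Phi(s)-(\Phi*\vartheta_\omega)(s)\|_1\lesssim Me^{-\omega h/2}$ for all $s\in\R$ and $\omega>0$.
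\end{lemma}

\begin{proof}
By scaling take $\omega=1$. We may assume $h\ge1$, since otherwise the bound is trivial. Write $\vartheta_2-\vartheta_1=k_++k_-$, where $\hat k_\pm$ is smooth and supported in $\pm[1,4]$. The Fourier transform of $k_\pm(\cdot\pm ih)$ is $\hat k_\pm(\xi)e^{-h|\xi|}$. This function and its first two derivatives are $O(e^{-h/2})$, so $\|k_\pm(\cdot\pm ih)\|_{L^1}\lesssim e^{-h/2}$. Shifting the contour of integration by $\pm ih$ gives $\|\Phi*k_\pm\|_1\lesssim Me^{-h/2}$ on $\R$. By scaling again, $\|\Phi*(\vartheta_{2^{j+1}}-\vartheta_{2^j})\|_1\lesssim Me^{-2^jh/2}$. Summing over $j\ge0$ proves the claim.
\end{proof}

Given $m,\ell>0$, let $\eps=\ell/\sqrt m$. To $u\in\R$ we associate the arm whose counts of ones and zeros have means $m$ and $(\sqrt m-\ell u)^2$. Its intensity is at least $m$, and its mean $r(u)=1/(1+(1-\eps u)^2)$ satisfies
\begin{equation}\label{eq:mean}
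r(u)-\tfrac12\le\eps u_+\ \text{ for all }u,\qquad r(u)-\tfrac12\ge\eps u/4\ \text{ for }0\le\eps u\le1 .
\end{equation}
The law $\pi(u)\in\ell^1$ of the counts is an entire function of $u$. Since $\sum_k|e^{-\lambda}\lambda^k/k!|=e^{|\lambda|-\operatorname{Re}\lambda}$ for complex $\lambda$,
\begin{equation}\label{eq:growth}
\|\pi(u)\|_1\le\exp\big(2\ell^2(\im u)^2\big).
\end{equation}

\begin{lemma}\label{lem:curve}
For every $C_0\ge1$ there are $C_1\ge1$ and $S_0$ with the following property. Let $S\ge S_0$, $\Gamma\ge3A$, $1\le A_0\le A-1$, $D\ge1$ and $H,\ell>0$. Let $(\rho_s)_{s\in\R}$ be probability laws on $\R$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item for every $m$, the map $Q_s=\int\pi(u)\,\rho_s(du)$ extends continuously to $|\im s|\le H$, analytically in the interior, with $\|Q_s\|_1\le1+C_0/A_0$;
\item $\int u^4d\rho_s\le C_0$, $\ A_0\int u_+^4\,d\rho_s\le C_0Ds^2$ \ and \ $A_0\,\rho_s([\frac12,1])\ge D\min(s^2,1)/C_0$;
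\item $H\sqrt D\ge C_1N$.
\end{enumerate}
Then $\risk^2\ge c\min\{1,S\Gamma\ell^2/n\}$, where $c>0$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $C_0$. Let $m=30n/((S-1)\Gamma)$. Since $\risk$ is non-increasing in $n$, it suffices to prove $\risk\gtrsim\eps$ when $\eps=\ell/\sqrt m$ is below a small constant.

\paragraph{Step 1. One context}
Given $s$, draw $u_1,\dots,u_{A_0}$ independently from $\rho_s$, and give the other actions $u=0$. Let $X=\max_ar(u_a)-\frac12\ge0$ and $M(s)=\E[X\mid s]$. Put $s_1=D^{-1/2}$. By \eqref{eq:mean} and (b),
\begin{equation}\label{eq:M}
\E[X^4\mid s]\lesssim\eps^4Ds^2,\qquad M(0)=0,\qquad M(s_1)\ge(1-e^{-1/C_0})\,\eps/8 .
\end{equation}
Let $\omega=\kappa\sqrt D$ with $\kappa\in(0,1]$, and define a signed measure of total mass zero by
\[
\Psi=\delta_{s_1}-\delta_0-\big(\vartheta_\omega(s-s_1)-\vartheta_\omega(s)\big)\,ds .
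\]
For any $\Phi$, the integral $\int\Phi\,d\Psi$ is the increment of $\Phi-\Phi*\vartheta_\omega$ between $0$ and $s_1$. By \eqref{eq:M}, $M(s)\lesssim\eps(\sqrt D|s|)^{1/2}$. Hence $|(M*\vartheta_\omega)'|\lesssim\eps\,\omega\,\kappa^{-1/2}$ on $[0,s_1]$, and the increment of $M*\vartheta_\omega$ is $O(\eps\sqrt\kappa)$. We fix $\kappa$ so small that $\int M\,d\Psi\gtrsim\eps$.

The positive and negative parts of $\Psi$ have the same mass, which lies between $1$ and a universal constant. Normalizing them gives two priors on $s$. The means of $X$ under these priors differ by some $G\gtrsim\eps$. Under both, $\E X^2\lesssim\eps^2\sqrt D\,\E|s|\lesssim\eps^2$.

\paragraph{Step 2. The two priors are indistinguishable}
By (a), $\Phi(s)=Q_s^{\otimes A_0}$ is bounded by $e^{C_0}$ on the strip. By Lemma~\ref{lem:strip} and (c), the two laws of the data in one context are within total variation distance $Ce^{-\kappa C_1N/2}$. For $C_1$ large, this is at most $1/(10S)$.

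\paragraph{Step 3. All contexts}
Let $\mu$ be uniform on the first $S-1$ contexts. Draw these contexts independently, all from the first prior or all from the second. Give the last context reward $0$ and the fixed intensity $m(S-1)(\Gamma-3A)$. The two laws of the data are within total variation distance $0.1$. The total intensity is always at least $m(S-1)(\Gamma-2A)\ge10n$.

For small $\eps$, the first bound in (b) shows that the intensity of a context, divided by $mA$, has mean at most $2.5$ and bounded variance. By Chebyshev's inequality, for $S\ge S_0$ the following two events hold together with probability at least $0.9$ under either prior. First, the total intensity is at most $m(S-1)\Gamma$, which implies Assumption~\ref{asm:cover}. Second, $V^\star$ is within $G/4$ of its prior mean.

Suppose that an estimator has root mean squared error at most $G/20$ on the class. Comparing it with the midpoint of the two prior means gives a test that errs with probability at most $0.1+0.02+0.04$ under each prior. This contradicts the bound $0.1$ on the total variation distance. Hence $\risk\ge G/20$.
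\end{proof}

Both constructions below use $b(s)=1-\sin(s)/s$. On $\R$ it satisfies $0\le b\le2$ and $b(s)\asymp\min(s^2,1)$. On $\mathbb C$ it satisfies $|b(s)|\le2e^{|\im s|}$.

\subsection{Few actions}\label{app:few}

Let $1\le A_0\le\min(A-1,N^{2-\delta})$. We verify the hypotheses of Lemma~\ref{lem:curve} with $D=A_0$ and $\ell^2\asymp\sqrt{A_0}/N$. Put $d=\lceil8/\delta\rceil+3$ and $k=d+5$.

\paragraph{Step 1. An almost one-sided perturbation}
For $\eta\in(0,1]$, let
\[
\chi=\sum_{i=0}^k(-1)^i\binom ki\mathbf 1_{(-i,\,1-i]},\qquad\psi=\chi-\chi*\vartheta_\eta .
\]
The function $\chi*\vartheta_\eta$ is an average of $k$-th differences of $\vartheta_\eta$, so
\[
|\chi*\vartheta_\eta(u)|\lesssim\eta^{k+1}(1+\eta|u|)^{-k}\le\eta\,(1+|u|)^{-k}.
\]
Thus $\int\psi=0$ and $|\psi(u)|\lesssim(1+|u|)^{-k}$ on $\R$. For small $\eta$ we also have $\psi\ge\frac12$ on $(0,1]$ and $|\psi(u)|\lesssim\eta\,u^{-k}$ for $u>1$. None of these constants depends on $\eta$.

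\paragraph{Step 2. The cascade}
For $\theta>0$, define the function of integral one
\[
\rho_s(u)=(d-1)(1+|u|)^{-d}\,\mathbf 1\{u\le0\}+\theta\sum_{j\ge0}2^{-dj}\,b(s/4^j)\,\psi(u/2^j).
\]
We check that it is non-negative. Since $k>d$, the sum over $j$ is $O((1+|u|)^{-d})$. For small $\theta$, it is therefore dominated by the first term on $u\le0$. On $(0,1]$ all terms are non-negative. Now let $2^{i-1}<u\le2^i$ with $i\ge1$. The terms $j\ge i$ add up to at least $\frac12\,2^{-di}b(s/4^i)$. For $j<i$ we have $b(s/4^j)\lesssim16^{i-j}b(s/4^i)$, so the absolute values of these terms add up to at most
\[
C\eta\,2^{-di}\,b(s/4^i)\sum_{j<i}2^{(i-j)(d+4-k)}\le C\eta\,2^{-di}\,b(s/4^i).
\]
We fix $\eta$ and $\theta$ small, depending only on $\delta$. Then $\rho_s$ is a probability density for every real $s$.

Hypothesis (b) holds with $D=A_0$. Indeed, $\rho_s(u)\lesssim(1+|u|)^{-d}$, and $\int u_+^4\rho_s\lesssim\sum_j2^{(5-d)j}b(s/4^j)\lesssim s^2$, and $\rho_s([\frac12,1])\ge\theta b(s)/4$.

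\paragraph{Step 3. Analytic continuation}
Let $H=C_1N/\sqrt{A_0}$, so that (c) holds, and let $\ell^2=\eta^2/(64H)$. With $\Phi_j(w)=\pi(2^jw)$,
\[
q_j:=\int\pi(u)\,\psi(u/2^j)\,du=2^j\int(\Phi_j-\Phi_j*\vartheta_\eta)(w)\,\chi(w)\,dw .
\]
Apply Lemma~\ref{lem:strip} and \eqref{eq:growth} with $h_j=\eta/(8\ell^24^j)$. This gives
\[
\|q_j\|_1\lesssim2^j\exp\big(2\ell^24^jh_j^2-\eta h_j/2\big)=2^je^{-2H/4^j}.
\]
We have $Q_s=Q_0+\theta\sum_j2^{-dj}b(s/4^j)q_j$. On the strip $|\im s|\le H$ the series converges uniformly. Using $e^{-z}\lesssim z^{-(d-2)/2}$, we find
\[
\|Q_s-Q_0\|_1\lesssim\sum_{j\ge0}2^{-(d-1)j}e^{-H/4^j}\lesssim H^{-(d-2)/2}.
\]
Finally, $N\ge A_0^{1/(2-\delta)}\ge A_0^{1/2+\delta/4}$, so $H\ge A_0^{\delta/4}$ and $H^{-(d-2)/2}\le1/A_0$. This proves (a). The constant $C_0$ obtained in (a) and (b) depends only on $\delta$, and not on $C_1\ge1$. For $S\ge S_0(\delta)$, Lemma~\ref{lem:curve} yields
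\begin{equation}\label{eq:few}
\risk^2\gtrsim\min\big\{1,\ S\Gamma\sqrt{A_0}/(nN)\big\}.
\end{equation}

\subsection{Many actions}\label{app:many}

Let $A\ge N^{2+\delta}$. Put $A_0=A-1$, $H=1$, $R=(80/\delta)^2$, $k=\lceil3\log A\rceil$ and $\ell^2=\log A/(8R^2)$. Let $u_0,\dots,u_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[-R,0]$. Let $w_i$ be the Lagrange weights for extrapolating from these points to $1$. Then $\psi=\delta_1-\sum_iw_i\delta_{u_i}$ annihilates polynomials of degree at most $k$. The $w_i$ alternate in sign, so
\[
Z:=\sum_i|w_i|=\cosh\big(k\operatorname{arccosh}(1+2/R)\big)\le e^{2k/\sqrt R}\le A^{\delta/8}.
\]
Define
\[
\rho_s=\frac1Z\sum_i|w_i|\,\delta_{u_i}+\frac{b(s)}{2Z}\,\psi .
\]
This is a probability law, since $0\le b\le2$ and $\psi$ has mass zero. It satisfies (b) with $D=A_0/(2Z)$. For large $S$ we have $D\ge A^{1-\delta/8}/4\ge N^{2+\delta/2}/4$, which gives (c).

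By \eqref{eq:growth}, $\|\pi(u)\|_1\le A$ on the disc $|u|\le2R$. By Cauchy's estimates, $\pi$ is then within $A2^{-k}\le1/A$ of its Taylor polynomial of degree $k$ on $|u|\le R$. Hence $\|\int\pi\,d\psi\|_1\le(1+Z)/A$, and $\|Q_s-Q_0\|_1\le2e/A$ for $|\im s|\le1$. This proves (a). For $S\ge S_0(\delta)$, Lemma~\ref{lem:curve} yields
\begin{equation}\label{eq:many}
\risk^2\gtrsim\min\{1,\ S\Gamma\log A/n\}.
\end{equation}

\subsection{Proof of Thm.~\ref{thm:lower}}

The upper bounds follow from Thm.~\ref{thm:upper}, because $\Lambda\le\sqrt A/N$ and $\Lambda\lesssim\log A$. For $S<S_0(\delta)$, all the lower bounds follow from \eqref{eq:smallS}. Let $S\ge S_0(\delta)$. If $A\le N^{2-\delta}$, use \eqref{eq:few} with $A_0=A-1$. If $A\ge N^{2+\delta}$, use \eqref{eq:many}. In between, use \eqref{eq:few} with $A_0=\lfloor N^{2-\delta}\rfloor$. There $\sqrt{A_0}/N\gtrsim N^{-\delta/2}\ge N^{-\delta}\Lambda$. \qed

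\subsection{Proof of Prop.~\ref{prop:uniform}}\label{app:uniform}

The upper bounds are Thm.~\ref{thm:upper} with $\Gamma=A$. For the lower bounds, give every arm of all $S$ contexts the intensity $m=10n/(SA)$. For bounded $S$, plant an action in one context as in Appendix~\ref{app:planted}. This changes $V^\star$ by $\eps/S\gtrsim\eps$.

For large $S$, we repeat the arguments above with $r(u)=(1+\sin\eps u)/2$, where again $\eps=\ell/\sqrt m$ is small. The total intensity is now fixed, so Step 3 of Lemma~\ref{lem:curve} needs no control of it. It remains to check the uses of \eqref{eq:mean} and \eqref{eq:growth}. We have $\|\pi(u)\|_1=\exp(m(\cosh(\eps\im u)-1))$, so \eqref{eq:growth} holds whenever $\eps|\im u|\le1$. Both inequalities in \eqref{eq:mean} hold for $\eps u\ge-1$.

In Appendix~\ref{app:many} only the disc $|u|\le2R$ is used, so the proof is unchanged once $\eps\le1/(2R)$.

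In Appendix~\ref{app:few}, with $A_0=A-1$, the condition $n\ge S\sqrt AN$ gives $m\gtrsim1/\ell^2$. After increasing $n$ by a constant factor, we may assume that $\eps$ is small and that $\eps\le\ell^2\le1/H$. Then $\eps2^jh_j\le1$ for all $j$, so Step 3 there is unchanged. For every $s$, the probability that some action in a context has $\eps u_a<-1$ is $O(A_0\eps^{d-1})=O(\eps^2)$, because $A_0H^{-(d-3)}\le1$. This event contributes $O(\eps^2)$ to $M(s)$ and to $\E[X^2\mid s]$, and off it the upper bounds in \eqref{eq:M} hold as before. Hence $G\gtrsim\eps$ and $\E X^2\lesssim\eps^2$ remain true, and the conclusion follows. \qed

\end{document}
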